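# On the Time It Takes to Learn a Reasoning Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Pfeffer and Gal identified the reasoning patterns that can motivate an agent in a Multi-Agent Influence Diagram (MAID). We ask how quickly these patterns can be learned. Our agents start within $\varepsilon$ of uniform play and run exponential weights on exact conditional expected utilities. Utilities are bounded, and the game may change between rounds provided its graph does not. To each distinction that a strategy can draw we attach an exponent $\alpha$, rational or infinite, computed from the graph. No choice of games teaches the distinction in fewer than $\Omega(\varepsilon^{-\alpha})$ rounds. Conversely, suppose that each action takes effect through a chance node, a form that any MAID can be given without changing $\alpha$. Then, for suitable domains and almost every direction of the initial perturbation, some sequence of games teaches the distinction in $O(\varepsilon^{-\alpha}\log(1/\varepsilon))$ rounds. In this sense direct effect, manipulation and revealing/denying take constant time, signaling takes logarithmic time, and signaling through $k$ intermediaries has exponent $k$. With any fixed entropy bonus and small enough $\varepsilon$, distinctions of positive exponent are never learned.

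## Introduction

Which of the reasoning patterns available in a game will learning agents find, and how soon? Pfeffer and Gal (2007) showed that, when the other agents draw no pointless distinctions, an agent can care about its decision in only four ways: direct effect, manipulation, signaling and revealing/denying. They closed by asking whether real agents, human or computer, take up some patterns more readily than others, and they suggested that revealing/denying might be a hard one. This paper studies that question for a standard kind of computer agent, on an arbitrary graph.

The question matters for three reasons. The first is safety. Graphical criteria for incentives (Everitt et al. 2021; van Merwijk, Carey, & Everitt 2022) describe optimal agents, but training is finite. We would like guarantees that hold for a given amount of training, whatever the rewards are. The second is design. Independent learners often fail to use a communication channel even when all would gain from it, and entropy bonuses make matters worse (Eccles et al. 2019). A designer should know when no tuning of the rewards can help. The third is conceptual. Reasoning patterns justify one another in circles, since one agent speaks because another listens, and conversely. Pfeffer and Gal accept every such circle, while the reduction of Milch and Koller (2008) accepts none that lacks an outside justification. We show that learners can enter some circles and not others, and we say which.

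Our agents use exponential weights, also known as natural policy gradient, and start within $\varepsilon$ of uniform play. A *distinction* is a preference between actions, or a dependence of that preference on a set of observations. We ask for the least time in which a distinction can be learned, over all sequences of games with a given graph and bounded utilities. There are four possibilities, and the graph determines which one holds.

1. The time is constant.
2. The time is of order $\log(1/\varepsilon)$.
3. The time is $\varepsilon^{-\alpha}$, up to a logarithmic factor, for a positive rational $\alpha$.
4. The distinction is never learned.

The lower bounds (Theorem 6) hold for every graph, with constants that do not depend on the utilities, the probabilities or the sizes of the domains. In particular they hold for every fixed game. The upper bounds (Theorem 8) hold when each action takes effect through a chance node. They use specially chosen domains and a game that changes from round to round. For a class of graphs with private observations, one fixed game and a suitable starting point attain the bounds for every observation link (Theorem 10), and every positive rational exponent occurs in this class. In general a fixed game can be strictly slower. The example that shows this gives a sense in which revealing/denying is harder than manipulation.

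Earlier work supplies several ingredients. Antos and Pfeffer (2008) detect reasoning patterns algorithmically, and note that their method does not quantify them. Our Lemma 5 is a quantitative form of the d-separation argument that they and Pfeffer and Gal use. Sending parities along active paths is the usual way to prove a graphical criterion complete (Lee & Bareinboim 2020; Everitt et al. 2021; van Merwijk, Carey, & Everitt 2022). Learning has been studied in sender–receiver games and in particular signaling networks, including chains (Skyrms 2010; Hu, Skyrms, & Tarrès 2011; Sahitaj, Tsikiridis, & Bichler 2026). Plateaus caused by products of small parameters are familiar from deep linear networks (Saxe, McClelland, & Ganguli 2014). Our exponent is analogous to the information exponent (Ben Arous, Gheissari, & Jagannath 2021) and the leap (Abbe, Boix-Adserà, & Misiakiewicz 2023) of supervised learning. Those quantities belong to one learning problem, whereas ours governs all games on a graph. We know of no earlier result that derives learning times from the graph of a MAID.

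## Preliminaries

A MAID (Koller & Milch 2003) has a directed acyclic graph $G$ of chance, decision and utility nodes, in which utility nodes have no children. Like Pfeffer and Gal, we give each agent one decision and its own utility nodes. An edge into a decision is a *link*. A value $\mathbf q$ of the parents $\mathrm{Pa}(D)$ of a decision $D$ is a *context*. We take d-separation (Pearl 1988) as known.

Fix finite domains for the chance and decision nodes. A *game* on $G$ gives each chance node a conditional distribution, and makes each utility node a function of its parents with values in $[-1,1]$. For a fully mixed strategy profile, $\mathrm{EU}_D(d,\mathbf q)$ is the expected total utility of the owner of $D$, given $\mathrm{Do}(d)$ and $\mathbf q$. So that this is defined, we require every context of $D$ to have positive probability, unless the owner's utilities are identically zero. In that case $\mathrm{EU}_D=0$.

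An *environment* is a sequence of games with the same graph and domains, one for each round $t=0,1,\dots$. It may be chosen with full knowledge of the agents. Fixed games, curricula and reward shaping that respects the graph are special cases.

Each decision keeps *scores* $\theta_D^t(d,\mathbf q)$. In context $\mathbf q$ it plays $d$ with probability proportional to $\exp\theta_D^t(d,\mathbf q)$. The scores evolve by

$$\theta_D^{t+1}=(1-\tau)\,\theta_D^t+\mathrm{EU}_D^t, \tag{1}$$

where $\mathrm{EU}^t_D$ refers to the game and strategies of round $t$. All initial scores lie in $[-\varepsilon,\varepsilon]$, where $0<\varepsilon\le 1/2$. For $\tau=0$ this is tabular natural policy gradient (Kakade 2001). A *forgetting rate* $\tau\in(0,1)$ corresponds to an entropy bonus (Cen et al. 2022). Smaller step sizes can be absorbed into the utilities.

**Definition 1:** A *distinction* is a pair $b=(D,J)$, where $D$ is a decision and $J\subseteq\mathrm{Pa}(D)$. A *half-difference* of a function $f$ in one variable is $(f(x)-f(x'))/2$, for two values $x,x'$ of that variable. For a function $f(d,\mathbf q)$, let $|f|_b$ be the largest absolute value obtainable by taking a half-difference in each variable of $J\cup\{D\}$ and fixing the other variables. The *strength* and the *stake* of $b$ are

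$$w_b(t)=|\theta_D^t|_b,\qquad v_b(t)=|\mathrm{EU}_D^t|_b .$$

The *learning time* $T_b$ is the first round in which $w_b\ge1$. ∎

Thus $(D,\emptyset)$ is learned when the agent comes to prefer one action to another. Its stake is positive exactly when $D$ is motivated, in the sense of Pfeffer and Gal, under the current strategies. We identify the link $X\to D$ with $(D,\{X\})$, which is learned when the preference comes to depend on $X$. Larger sets $J$ describe interactions between observations. Enlarging $J$ cannot increase the strength. We write $n$ for the number of distinctions.

A graph is in *outcome form* if every decision has exactly one child and this child is a chance node. Any graph can be put in this form by inserting after each decision a chance node that takes over its outgoing edges. The original games are those in which each new node copies the action.

## Learning the Reasoning Patterns

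We begin with the five patterns drawn by Pfeffer and Gal and two variations. In the table, outcome nodes are suppressed, and Bob's decision $D_B$, when present, is a parent of both $U_A$ and $U_B$. The last column is the least time in which Alice can learn a preference between her actions. Powers of $\varepsilon$ are given up to a logarithmic factor. The explanations in this section are informal, and the entries are proved in the next.

| Pattern | Further edges | Time |
|---|---|---|
| Direct effect | $D_A\to U_A$ | constant |
| Manipulation | $D_A\to D_B$ and $D_A\to U_B$ | constant |
| Revealing/denying | $D_A\to O\leftarrow C\to U_B$ and $O\to D_B$ | constant |
| Signaling | $C\to D_A\to D_B$ and $C\to U_A,U_B$ | $\log(1/\varepsilon)$ |
| Influence for no reason | $D_A\to D_B$ | $\varepsilon^{-1}$ |
| Signaling through $k\ge1$ relays | see below | $\varepsilon^{-k}$ |
| Signaling through one paid relay | see below | $\varepsilon^{-1/2}$ |

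Under manipulation and revealing/denying, Bob gains from attending to his observation even while Alice plays at random. He learns first and she follows.

Under signaling neither can go first. Alice's stake in reporting $C$ is proportional to the strength of Bob's link, and his stake in listening is proportional to the strength of hers. At best the two strengths grow exponentially from $\varepsilon$.

Under influence for no reason, Bob never has a stake in his link. He may keep an initial quirk of size $\varepsilon$, which Alice needs about $1/\varepsilon$ rounds to exploit.

Now pass Alice's signal along a line of $k$ relays. Each relay sees only the preceding action, and has a utility that depends on $C$ and $D_B$. Every decision is still effective in the sense of Pfeffer and Gal, and faithful transmission can be a strict equilibrium. However, each of the $k+2$ links is useful only if all the others work. Their common strength grows like a solution of $\dot w=w^{k+1}$, which takes time $\varepsilon^{-k}$.

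Finally, take one relay and pay it directly, so that its utility depends on $C$ and its own action. The three links now grow on different scales, and the exponent drops from $1$ to $1/2$. Counting links is therefore not enough.

## Learning Times with Respect to a Graph

We first say which distinctions the other agents must draw before a given distinction can matter.

**Definition 2:** Let $b=(D,J)$ and $\mathbf Z=\mathrm{Pa}(D)\cup\{D\}$. Let $S$ be a set of distinctions $(E,J')$ with $E\ne D$ and $J'\neq\emptyset$. Form $G_S$ from $G$ by deleting every link, except the links $X\to E$ with $X\in J'$ for some $(E,J')\in S$. We call $S$ a *support* of $b$ if the owner of $D$ has a utility node $U$ such that, in $G_S$, each $X\in J\cup\{D\}$ is d-connected to $U$ given $\mathbf Z\setminus\{X\}$. ∎

Enlarging a support gives a support. A support of $(D,J)$ also supports $(D,J')$ for every $J'\subseteq J$.

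We will use the standard pruning test for d-separation (Darwiche 2009, Chapter 4) in the following form. In $G_S$, keep only $\mathbf Z\cup\{U\}$ and their ancestors, and delete the edges leaving $\mathbf Z$. Let $H$ be the connected component of $U$, ignoring directions. Then $X\in\mathbf Z$ is d-connected to $U$ given $\mathbf Z\setminus\{X\}$ if and only if $X$ is in $H$ or one of its children in $G_S$ is. For $X=D$, this says that $G_S$ has a directed path from $D$ to $U$.

Inserting outcome nodes splits each decision other than $D$ into two adjacent nodes of the pruned graph. The outcome of $D$ is joined only to nodes already in $H$. Passing to outcome form therefore does not change the supports.

**Definition 3:** A *barrier of height* $h\ge0$ is a set $P$ of distinctions together with numbers $x_c\in[0,1]$, equal to zero outside $P$, such that

$$x_b+h\le\sum_{c\in S}x_c\qquad\text{for every }b\in P\text{ and every support }S\text{ of }b. \tag{2}$$

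The *exponent* $\alpha(b)$ is the supremum of the heights of barriers with $b\in P$. ∎

A barrier expresses the following situation. As long as each $c$ has strength about $\varepsilon^{x_c}$ or less, no member $b$ of $P$ can gain $\varepsilon^{x_b}$ in fewer than about $\varepsilon^{-h}$ rounds.

If $b$ has no support, then $\alpha(b)=\infty$. Otherwise $\alpha(b)$ is the largest value of finitely many bounded linear programs, one for each $P$, so it is rational and attained. Distinctions with the same supports have the same exponent, since either can be added with $x=0$ to a barrier containing the other.

The distinctions of exponent zero can be found without linear programming.

> $K\leftarrow\emptyset$
>
> While there is a nonempty set $Q$, disjoint from $K$, in which every member has a support $S$ such that $S\setminus K$ is empty or is a single member of $Q$:
>
> $\qquad K\leftarrow K\cup Q$
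>
> Return $K$

We call the returned distinctions *spontaneous*. We call a distinction *grounded* if it is returned when $S\setminus K$ is always required to be empty. This stricter iteration is in the manner of Milch and Koller (2008).

To find $Q$, draw an arrow $b\to c$ between distinctions outside $K$ whenever $K\cup\{c\}$ contains a support of $b$. Then look for a distinction supported within $K$, or else for a cycle. Both sets can thus be computed in time polynomial in $n$ and the size of $G$. When every node has at least two values, $n$ is at most the size of the score tables.

**Proposition 4:** *If $b$ is spontaneous, then $\alpha(b)=0$. Otherwise $\alpha(b)\ge 1/(2n)$.*

**Proof:** We show by induction that a barrier of positive height avoids $K$. Suppose that it avoids $K$ but meets the next set $Q$. Choose $b\in P\cap Q$ with $x_b$ largest. The support that admits $b$ to $Q$ gives $x_b+h\le x_b$ in (2), a contradiction.

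Now let $K$ be the final set and let $P$ be its complement. Every support of a member of $P$ meets $P$, and the arrows on $P$ have no cycle. Let $\ell(b)\le n-1$ be the length of the longest path of arrows from $b$. Put $h=1/(2n)$, and $x_b=1-h\ell(b)$ on $P$. If a support of $b$ has exactly one member $c$ in $P$, then $\ell(b)\ge\ell(c)+1$, which gives (2). If it has at least two, the right side of (2) is at least $2-2h(n-1)\ge1+h$. ∎

We can now classify the examples. Theorems 6 and 8 will then give the times in the table.

- Under direct effect, the empty set supports $(D_A,\emptyset)$. Under manipulation and revealing/denying, it supports Bob's link, which in turn supports $(D_A,\emptyset)$. These distinctions are grounded.
- Under signaling, each link is the only minimal support of the other. Both are spontaneous and neither is grounded. Here and in the relay examples, $(D_A,\emptyset)$ has the same supports as Alice's link.
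- Under influence for no reason, Bob's link has no support and is the only support of $(D_A,\emptyset)$. The exponent is $1$.
- With $k$ relays, the only support of each link consists of the other $k+1$. Taking $x=1$ on all links gives height $k$. Applying (2) to a link in $P$ with the largest $x$ shows that $h\le k$.
- With one paid relay, the constraints for the three links are $x_A+h\le x_R+x_B$, $\;x_R+h\le x_A$ and $x_B+h\le x_A+x_R$. The values $(x_A,x_R,x_B)=(1,\frac12,1)$ give height $\frac12$. Consider any barrier containing Alice's link. If it contains the relay's link, the first two constraints give $2h\le1$. If not, $x_R=0$ and the remaining constraints force $h=0$.

The lower bounds rest on the fact that a stake is controlled by products of strengths over its supports.

**Lemma 5:** *There is $\Gamma_0\ge1$, depending only on $G$, such that in every game, for all scores and all distinctions $b$,*

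$$v_b\le\Gamma_0\sum_{S\text{ a support of }b}\ \prod_{c\in S}\min(1,w_c).$$

**Proof:** Let $b=(D,J)$. We may assume that all contexts of $D$ have positive probability, since otherwise $v_b=0$. It suffices to treat one utility node $U$ and one choice of half-differences.

Fix a reference value for every node. For each decision $E\ne D$, subtract from each score the score of the reference action in the same context. This does not change the strategy. By inclusion–exclusion, the result is $\sum_{J'\subseteq\mathrm{Pa}(E)}\varphi_{(E,J')}$. Here $\varphi_{(E,J')}$ is the mixed difference of $\theta_E$ between the actual and reference values of the variables in $J'\cup\{E\}$, with the other variables at their reference values. It depends only on $J'\cup\{E\}$, and

$$\|\varphi_{(E,J')}\|_\infty\le2^{|J'|+1}w_{(E,J')}.$$

Let $N$ be the set of these distinctions with $J'\ne\emptyset$. For $s\in[0,1]^N$, multiply each $\varphi_c$, $c\in N$, by $s_c$. Let $F(s)$ be the chosen half-difference of $\mathbb E[U\mid\mathrm{Do}(d),\mathbf q]$ under the resulting strategies. The quantity to be bounded is

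$$F(\mathbf 1_N)=\sum_{S\subseteq N}\Delta_S,\qquad \Delta_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F(\mathbf 1_{S'}).$$

At $s=\mathbf 1_{S'}$, replacing $D$ by a uniform coin gives a Bayesian network on $G_{S'}$. If $S'$ is not a support, then by d-separation the conditional expectation does not depend on some variable of $J\cup\{D\}$, and $F(\mathbf 1_{S'})=0$. Hence $\Delta_S=0$ unless $S$ is a support.

Next we bound derivatives. For an average $\langle f\rangle=\sum_\omega f(\omega)e^{L(\omega)}/\sum_\omega e^{L(\omega)}$ depending on parameters,

$$\partial\langle f\rangle=\langle\partial f\rangle+\langle f\,\partial L\rangle-\langle f\rangle\langle\partial L\rangle .$$

By induction, the derivatives of $\langle f\rangle$ are bounded in terms of bounds on $f$, its derivatives, and the derivatives of $L$ of positive order. The number of terms in the sum plays no role.

Use the parameters $s_c\|\varphi_c\|_\infty$, omitting any $c$ with $\varphi_c=0$. Every score is affine in these parameters, with slopes at most one in absolute value. A first derivative of the logarithm of an action probability is a slope minus an average of slopes. So its derivatives of orders $1$ to $n$ are bounded in terms of $n$ alone.

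Now let $\omega$ range over the outcomes of positive probability consistent with $\mathrm{Do}(d)$ and $\mathbf q$. This set does not depend on $s$. Let $L(\omega)$ be the log-probability of $\omega$, which is a constant plus one logarithm of an action probability for each $E\ne D$. Taking $f=U$, we obtain

$$\Big|\Big(\prod_{c\in S'}\frac{\partial}{\partial s_c}\Big)F\Big|\le\Gamma'\prod_{c\in S'}w_c$$

throughout the cube, where $\Gamma'$ depends only on $G$. Take $S'=\{c\in S:w_c\le1\}$ and integrate over these coordinates. Each remaining difference in $\Delta_S$ costs a factor of at most $2$. Thus $|\Delta_S|\le2^n\Gamma'\prod_{c\in S}\min(1,w_c)$. ∎

**Theorem 6:** *For every graph $G$ there is a constant $\Gamma$ such that, in every environment and for all initial scores in $[-\varepsilon,\varepsilon]$, every distinction $b$ satisfies*

$$\min(1,w_b(t))\le\varepsilon+\Gamma\min(t,1/\tau)\,\varepsilon^{\alpha(b)},$$

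*where $\varepsilon^\infty=0$ and $1/0=\infty$. In particular $T_b\ge\varepsilon^{-\alpha(b)}/(2\Gamma)$, and $b$ is never learned if $\tau\ge4\Gamma\varepsilon^{\alpha(b)}$. If $b$ is not grounded, then also $w_b(t)\le\Gamma^t\varepsilon$.*

**Proof:** Put $\Gamma=4^n\Gamma_0$. Since $|\cdot|_c$ is a seminorm, (1) gives

$$w_c(t)\le\varepsilon+\sum_{s<t}(1-\tau)^{t-1-s}v_c(s). \tag{3}$$

Take a barrier of height $h$ containing $b$, and let $M=\Gamma\min(t,1/\tau)\varepsilon^h$. We must show that $\min(1,w_b(t))\le\varepsilon+M$, so assume $M<1$.

We prove by induction on $s\le t$ that $w_c(s)\le\varepsilon+M\varepsilon^{x_c}$ for all $c\in P$. In a round where this holds, $\min(1,w_c)\le2\varepsilon^{x_c}$ for every $c$, including those outside $P$. There are at most $2^n$ supports, each with at most $n$ members. So Lemma 5 and (2) give $v_c\le\Gamma\varepsilon^{x_c+h}$ for $c\in P$ in that round. Substituting in (3) completes the induction. Taking the supremum over $h$ gives the first claim.

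For the last claim, let $u(t)$ be the greatest strength of a distinction that is not grounded. Every support of such a distinction contains another one. Lemma 5 and (3) give $u(t)\le\varepsilon+2^n\Gamma_0\sum_{s<t}u(s)$, so $u(t)\le\Gamma^t\varepsilon$. ∎

The proof uses the learning rule only through (3). It therefore also covers noisy updates, for as long as the initial scores and the accumulated errors together stay within $\varepsilon$.

Are barriers the only obstacle to learning? We first show that they would be if the inequality of Lemma 5 could be reversed.

**Lemma 7:** *Let $B$ be a set of distinctions that includes all those with $J\neq\emptyset$. Let $0<\gamma\le1$ and $1-\gamma/2\le\rho\le1$. Suppose that for each $b\in B$ we have $y_b(0)\ge\varepsilon$, $\;y_b(k+1)\ge\rho y_b(k)$, and*

$$y_b(k+1)\ge\rho\,y_b(k)+\gamma\prod_{c\in S}\min(1,y_c(k)) \tag{4}$$

*for every support $S$ of $b$. Then there is $\Gamma$, depending only on $n$ and $\gamma$, such that $y_b(k)\ge1$ in each of these cases:*

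1. *$b$ is grounded and $k\ge\Gamma$;*
2. *$b$ is spontaneous and $k\ge\Gamma\log(1/\varepsilon)$;*
3. *$\alpha(b)<\infty$, $\;k\ge\Gamma\varepsilon^{-\alpha(b)}\log(1/\varepsilon)$ and $\rho^k\ge1/2$.*

**Proof:** Follow the algorithm, ignoring distinctions outside $B$, which belong to no support. Suppose that $y_c\ge1$ for all $c\in K$ from step $k_0$ on.

If $b$ has a support inside $K$, then $y_b$ gains at least $\gamma/2$ per step until it reaches $1$, and it then stays at least $1$. This proves case 1.

For a general set $Q$, the minimum $u$ of $y$ over $Q$ satisfies $u(k_0)\ge2^{-k_0}\varepsilon$ and $u(k+1)\ge\rho u(k)+\gamma\min(1,u(k))$. It grows by a factor of at least $1+\gamma/2$ until it reaches $1$, and it then stays at least $1$. This takes $O(k_0+\log(1/\varepsilon))$ steps. There are at most $n$ stages, which proves case 2.

For case 3, put $e=\varepsilon/2$ and define nondecreasing sequences by

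$$z_c(0)=e,\qquad z_c(j+1)=z_c(j)+\frac\gamma2\max_S\prod_{c'\in S}\min(1,z_{c'}(j)).$$

The maximum is over the supports of $c$, and is zero if there are none. Since $\rho^k\ge1/2$, induction gives $z_c(j)\le\rho^{k-j}y_c(j)$ for $j\le k$. It suffices to show that $z_b(k)\ge1$.

Divide the steps into blocks of length $L=\lceil4e^{-\alpha(b)}/\gamma\rceil$. Define $h$ by $e^{-h}=\gamma L/2$, so that $h>\alpha(b)$. Each sequence $\min(2,z_c)$ grows by a factor of two or more in at most $\log_2(2/e)$ blocks. So among the first $\lfloor n\log_2(2/e)\rfloor+1$ blocks there is one in which none of them does.

At the start of that block, let $P=\{c\in B:z_c<1\}$, and write $\min(1,z_c)=e^{x_c}$ with $x_c\in[0,1]$. For $c\in P$, the gain of $z_c$ over the block is less than $e^{x_c}$. For every support $S$ of $c$, that gain is at least $e^{-h}\prod_{c'\in S}e^{x_{c'}}$. Hence $P$ and $x$ form a barrier of height $h$. As $h>\alpha(b)$, we have $b\notin P$, so $z_b$ has already reached $1$. ∎

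It remains to produce games in which (4) holds. The difficulty is that the agents being taught are also the channels through which the others are taught, and these dependencies may be circular.

**Theorem 8:** *Let $G$ be in outcome form. There are finite domains with the following property. For almost every array $\zeta$ of scores in $[-1,1]$ there are $\Gamma,\delta>0$ such that, for all $\varepsilon,\tau\le\delta$, some environment gives the following from the initial scores $\varepsilon\zeta$:*

1. *$T_b\le\Gamma$ for every grounded $b$;*
2. *$T_b\le\Gamma\log(1/\varepsilon)$ for every spontaneous $b$;*
3. *$T_b\le\Gamma\varepsilon^{-\alpha(b)}\log(1/\varepsilon)$ for every $b$ with $\alpha(b)<\infty$ and $\tau\le\delta\varepsilon^{\alpha(b)}/\log(1/\varepsilon)$.*

*There is also a particular $\zeta$ for which these bounds are attained by cycling through a finite list of games that depends only on $G$.*

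**Proof:** All bits take values in $\{\pm1\}$.

*Domains.* A chance node $X$ consists of a *flag* bit and a *data* bit $X[W]$ for every node $W$. A context is *good* if all its flags are $+1$.

A *mode* of $D$ is a pair $\mu=(J,\iota)$, where $J\subseteq\mathrm{Pa}(D)$ and $\iota$ maps $J$ to nodes. It defines the parity $\chi_\mu(\mathbf q)=\prod_{X\in J}X[\iota(X)]$. This makes sense because, in outcome form, all parents of decisions are chance nodes. An action of $D$ is a pair $(a,r)$, where $a$ has one bit $a_\mu$ for each mode and $r\in\{1,\dots,R\}$. We take $R$ greater than the number of pairs $(a,\mathbf q)$.

Let $\kappa$ be the reciprocal of the total number of modes, and let $\zeta_D^*=\kappa\sum_\mu a_\mu\chi_\mu$. We maintain the invariant that, in good contexts,

$$\theta_D^t=\sum_\mu y_\mu a_\mu\chi_\mu+\eta\,(\zeta_D-\zeta_D^*),\qquad\eta=(1-\tau)^t\varepsilon, \tag{5}$$

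with every $y_\mu>0$. Initially $y_\mu=\kappa\varepsilon$.

*Reading an action.* We claim that for almost every $\zeta$ there is $\lambda\in(0,1]$ such that the following holds for all small $\eta$, whatever the values $y_\mu$. For any set of modes $\nu$ of a decision $E$, there is a function $f$ of its action with $|f|\le1/2$ and

$$\mathbb E[f\mid\mathbf q]=\lambda\prod_\nu\tanh(y_\nu)\,\chi_\nu(\mathbf q)\qquad\text{for every good }\mathbf q. \tag{6}$$

Let $g=\prod_\nu a_\nu$. Without the last term of (5), the bits $a_\nu$ are independent and the mean of $g$ is the product in (6). So for $\zeta=\zeta^*$ we may take $f=g/2$. In general the last term changes each action probability by a factor of at most $\exp(4\eta)$. The mean of $g$ then falls short of that product by some $\mathrm{err}(\mathbf q)=O(\eta)$.

We correct this error using $r$. Let $p_{a,\mathbf q}\in\mathbb R^R$ be the distribution of $r$ given $a$ and a good $\mathbf q$. It is proportional to $\exp(\eta\zeta_E(a,r,\mathbf q))$ and does not depend on the $y_\mu$. As $\eta\to0$, the vectors $R(p_{a,\mathbf q}-1/R)/\eta$ converge to the vectors $\zeta_E(a,\cdot,\mathbf q)$ with their means subtracted. By the choice of $R$, these limits are linearly independent for almost every $\zeta$. So for small $\eta$ there is a vector $u$, of bounded norm and with zero sum, such that $p_{a,\mathbf q}\cdot u=\mathrm{err}(\mathbf q)$ for all $a$ and all good $\mathbf q$. Then $f=\lambda(g(a)+u(r))$ satisfies (6), and $|f|\le1/2$ for a small constant $\lambda$.

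*The game that teaches one mode.* Let $\mu=(J,\iota)$ be a mode of $D$, and let $S$ support $(D,J)$ through the utility node $U$. Let $\mathbf Z$ and $H$ be as in the pruning test.

Give each $X\in J$ the *terminal bit* $X[\iota(X)]$, and give $D$ the terminal bit $a_\mu$. Assign each terminal bit to a *receiver* in $H$, which is either its own node or a child of that node in $G_S$. Receivers exist because $S$ is a support. Let $s_V$ be the product of the terminal bits received by $V$.

Each edge of $H$ will carry a bit. Let $I_V$ be $s_V$ times the product of the bits on the edges of $H$ entering $V$. Nodes of $\mathbf Z$ have no outgoing edge in $H$. Every node of $H$ outside $\mathbf Z\cup\{U\}$ has at least one, since it is an ancestor of that set. Define the game as follows.

- A node $V\in\mathrm{Pa}(D)$ draws independent uniform data bits. Its flag is $I_V$ if $V\in H$, and is uniform otherwise.
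- A chance node $V\in H\setminus\mathbf Z$ has flag $+1$. Its edge to $W$ in $H$ carries $V[W]$. These outgoing bits are uniform subject to having product $I_V$. Its other data bits are $+1$.
- Every other chance node has all its bits equal to $+1$.
- A decision $E\in H$ has one outgoing edge, whose bit is generated by its child. If $E$ has no incoming edge in $H$ and receives no terminal bit, this bit is $+1$, and we set $m_E=1$. Otherwise $I_E$ is a product of data bits of distinct parents of $E$, all joined to $E$ in $G_S$. Assign each of these links to one member of $S$ that contains it. This writes $I_E=\prod_\nu\chi_\nu$, with at most one mode $\nu$ for each member of $S$. The child draws the edge bit with mean $f$, for the function $f$ in (6). In good contexts the bit has mean $m_EI_E$, where $m_E=\lambda\prod_\nu\tanh y_\nu$.
- The utility $U$ equals $I_U$. All other utilities are zero.

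Every context of $D$ has positive probability. Indeed, fix its data bits and flags. These prescribe the product of the incident edge bits at each node of $H$ other than $U$, where at a decision $E$ we ask that the outgoing bit equal $I_E$. All prescriptions can be met by working from the leaves of a spanning tree of $H$ towards $U$, and the resulting assignment has positive probability.

Now fix an action $d$ and a good context $\mathbf q$ of $D$. In every outcome consistent with $\mathbf q$, all flags are $+1$, so every decision is in a good context. Put $m_V=1$ for the nodes of $H$ that are not decisions. Let $\xi_V$ be the product of the bits on all edges of $H$ incident with $V$. The joint probability of $\mathbf q$ and an assignment of edge bits is proportional to

$$\prod_{V\in H\setminus\{U\}}(1+m_Vs_V\xi_V),$$

and the utility is $s_U\xi_U$.

Expand the product and sum over the edge bits. For a set $W$ of nodes, $\prod_{V\in W}\xi_V$ sums to zero if some edge has exactly one end in $W$. Since $H$ is connected, only $W=\emptyset$ contributes to the normalizing constant, and only $W=H$ contributes to the expected utility. Therefore

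$$\mathrm{EU}_D(d,\mathbf q)=\prod_{V\in H}m_Vs_V=\Big(\prod_{V\in H}m_V\Big)\,a_\mu\chi_\mu(\mathbf q). \tag{7}$$

One round of this game thus preserves (5). It multiplies every $y_\nu$ by $1-\tau$ and adds $\prod_Vm_V$ to $y_\mu$.

*The environment.* Cycle through all pairs $(\mu,S)$, of which there are $N$, say. If $N=0$ there is nothing to prove. When $\zeta=\zeta^*$, the same games are used in every cycle.

For $b=(D,J)$, let $y_b(k)$ be the least value, after $k$ cycles, of $y_\mu$ over the modes $\mu=(J',\iota)$ of $D$ with $J'\subseteq J$. Put $\rho=(1-\tau)^N$, which is at least $1/2$ for small $\delta$. Within a cycle no $y_\nu$ falls below half its starting value. Every support of $b$ supports each such $(D,J')$, and $\tanh y\ge\frac12\min(1,y)$. Hence (4) holds with $\gamma=\frac12(\lambda/4)^n$.

By (5), $w_b\ge y_b-2\varepsilon$, so $b$ is learned once $y_b\ge2$. Apply Lemma 7 to $y/2$, with $\gamma/2$ and $\kappa\varepsilon/2$ in place of $\gamma$ and $\varepsilon$. Its conditions on $\rho$ hold for small $\delta$, because $\rho^k\ge1-Nk\tau$. ∎

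Theorems 6 and 8 also settle the effect of a fixed entropy bonus on graphs in outcome form. Spontaneous distinctions can be learned from arbitrarily small perturbations at some constant rate of forgetting. By Proposition 4, every other distinction has positive exponent. For any $\tau>0$, no environment teaches it once $\varepsilon$ is small enough. This applies to signaling through even one relay.

The exponents also determine when an agent can begin to care substantially about its decision.

**Corollary 9:** *Let $\beta$ be the minimum, over directed paths from $D$ to its owner's utility nodes, of the largest exponent of a link on the path. Suppose $0<\beta<\infty$. In every environment, $v_{(D,\emptyset)}(t)=O(\varepsilon+t\varepsilon^\beta)$. In the setting of Theorem 8 with $\tau=0$, this stake reaches a constant independent of $\varepsilon$ within $O(\varepsilon^{-\beta}\log(1/\varepsilon))$ rounds.*

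**Proof:** Every support of $(D,\emptyset)$ retains such a path. So it has a member containing a link of exponent at least $\beta$, and this member is no stronger than the link. Lemma 5 and Theorem 6 give the first claim. For the second, apply (7) to the mode of $D$ with $J=\emptyset$, taking for $S$ the links of a minimizing path. ∎

We next ask when a single game suffices. Suppose that each decision has at most one parent, its *sensor*, and that sensors are chance nodes with no other child. A set $S$ then supports the link $O\to D$ exactly when $G_S$ has directed paths from $D$ to a utility node $U$ of its owner, from some node $Y$ to $U$, and from $Y$ to $O$. Call the graph *plain* if, for every support of every link, these three paths can be chosen so that no link lies on two of them. All the examples in the table are plain once each decision that observes something is given its own sensor.

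**Theorem 10:** *On a plain graph there is one game, with binary actions $d$ and binary sensors $o$, in which the three bounds of Theorem 8 hold for every link, with constants depending only on the graph. The initial scores are $\varepsilon do$, and zero at decisions without a sensor.*

**Proof:** For each link and each support, choose three paths as above, and call them *wires*. The node $Y$ is not a sensor, since both of its wires would otherwise begin with the same link, or with the deleted link of $D$.

A chance node that is not a sensor has one bit for each wire through it, which copies the preceding bit on that wire. If it is the node $Y$ of a triple, it starts both wires with the same fresh coin. A sensor copies a uniformly chosen incoming wire, or tosses a coin if it has none. At a sensor or a decision, the bit on every wire is the value of the node. A utility node is the average, over the triples that use it, of the product of its two incoming wire bits. It is zero if there are no such triples.

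Suppose that each decision with a sensor has scores $ydo$ with $y\ge0$, up to an additive constant, and that the other decisions are uniform. A decision with a sensor then copies it with probability $\tanh y$, and otherwise tosses a coin.

To compute $\mathrm{EU}_D$, replace $D$ by a coin. Given all the random choices of what to copy, every bit is a copy of one coin. Reversing all coins preserves the utilities. So a decision without a sensor is indifferent. A decision with a sensor has $\mathrm{EU}_D=\text{const}+\mathbb E[U_Ddo]\,do$, where $U_D$ is its owner's total utility.

The coefficient $\mathbb E[U_Ddo]$ is a nonnegative combination of means of products of four bits. Given the choices, each such mean is $0$ or $1$. The form of the scores is therefore preserved.

Fix a support $S$ of the link of $D$. Consider the event that every sensor on its three wires selects the wire in question, and that every decision whose link is on them copies. Plainness makes these requirements consistent. The event has probability at least a constant times $\prod_{c\in S}\tanh y_c$. On this event the two bits entering $U$ are $d$ and $o$, so the product of four bits is $1$. Thus (4) holds for links, with $\rho=1-\tau$, and Lemma 7 applies. ∎

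**Proposition 11:** *Every positive rational number is the exponent of a link in a plain graph.*

**Proof:** Let $\beta>0$ be rational, and choose $m\ge1$ so that $m\beta$ is an integer. For $i=1,\dots,m$, take a path $Y_i\to O_i\to D_i\to U_i$, and call its link $b_i$. Add a second path from $Y_i$ to $U_i$. It passes through $b_{i-1}$ if $i>1$, and then through $k_i=\lceil i\beta\rceil-\lceil(i-1)\beta\rceil$ new sensors and decisions whose owners have no utility nodes.

The graph is plain, and the new links have no supports. The only minimal support of $b_i$ consists of the links on its second path. Setting $x=1$ on the new links and $x_{b_i}=\lceil i\beta\rceil-i\beta$ gives a barrier of height $\beta$ containing $b_m$.

Conversely, take any barrier containing $b_m$. Let $j$ be the largest index with $b_j\notin P$, or $0$ if there is none. Summing (2) over $j<i\le m$ gives $(m-j)h\le m\beta-\lceil j\beta\rceil\le(m-j)\beta$. So $\alpha(b_m)=\beta$. ∎

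Outside plain graphs, a changing game can be essential. Consider a version of revealing/denying in which Bob sees what Alice does and has only a small stake in the result. Alice's outcome is $X$. A chance node $O$ has parents $X$ and $C$, where $C$ is a chance node with no parents. Bob observes both $X$ and $O$. His outcome $Y$ is the only parent of $U_A$. It is also observed by Fred, who has no utility node. The parents of $U_B$ are $C$ and Fred's outcome.

**Proposition 12:** *In this graph $\alpha(D_A,\emptyset)=1/2$, but with $\tau=0$ every single game has $T_{(D_A,\emptyset)}=\Omega(\varepsilon^{-2/3})$. If the edge $C\to U_B$ is replaced by $X\to U_B$, which turns the pattern into manipulation, then some single game and initial scores give $T_{(D_A,\emptyset)}=O(\varepsilon^{-1/2})$.*

**Proof:** Fred's link has no support, and it is the only minimal support of each of Bob's distinctions. The minimal supports of $(D_A,\emptyset)$ are the single distinctions of Bob with $J\ne\emptyset$. For such a distinction $c$, a barrier of positive height containing $(D_A,\emptyset)$ needs $h\le x_c\le1-h$. The height $1/2$ is attained.

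Now fix a game. Fred's strategy never changes, and is within a factor $\exp(2\varepsilon)$ of uniform. So Bob's expected utility, given his action $d$ and the value of $C$, is a function of $C$ plus a term $g(d,C)=O(\varepsilon)$. Up to a function of the context, his scores are

$$\theta^0_B+t\,\mathbb E[g(d,C)\mid X,O].$$

In each of Bob's contexts, Alice's expected utility is the same affine function of these scores, plus an error of order their squared maximum. This follows from the derivative bound in the proof of Lemma 5.

Since $C$ is independent of $X$, the average of $\mathbb E[g(d,C)\mid X,O]$ given any action of Alice is $\mathbb E[g(d,C)]$. The term linear in $t$ is therefore the same for all her actions. Her stake is $O(\varepsilon+t^2\varepsilon^2)$, and by (3) her strength is $\varepsilon+O(t\varepsilon+t^3\varepsilon^2)$. This proves the lower bound.

In the modified graph, let all actions be bits, let outcomes copy them, and let $O$ be a coin. Let $U_A=Y$, and let $U_B$ be $X$ times Fred's action $d_F$. Start Fred at scores $\varepsilon Yd_F$ and the others at zero. Bob's scores in round $t$ are $t\tanh(\varepsilon)Xd_B$. So Alice's strength increases by $\tanh(t\tanh\varepsilon)$ in round $t$, and reaches $1$ in $O(\varepsilon^{-1/2})$ rounds. ∎

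## Conclusion

For agents that learn by exponential weights from nearly uniform play, the graph of a MAID limits how fast each distinction can be acquired. In outcome form, and over all environments, the limit is attained up to a logarithmic factor. Direct effect, manipulation and revealing/denying need no initial perturbation. Signaling has to amplify one. Circles in which every step needs two or more unlearned distinctions take polynomial time, and a fixed entropy bonus blocks them when the perturbation is small.

Among the four basic patterns, then, signaling is the slowest to learn. The suggestion that revealing/denying is hard survives in a finer form. In the graph of Proposition 12, where the revealing is done openly, its first-order effect cancels in every fixed game, and that of manipulation does not.

Our results concern the fastest possible learning, and a typical game may be much slower. The constants can grow very quickly with the size of the graph. The converse results let each agent's utility be set separately, so for agents who must share a reward we have proved only the lower bounds. Ordinary policy gradient is not covered. It weights each context by its probability, and can thereby create distinctions that have no stake.

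The main open problem is to determine the least learning time over single games on an arbitrary graph. Proposition 12 shows that the answer must take account of cancellations that d-separation does not detect. It also remains to be seen whether people find the patterns in the order given by our table.

## References

Abbe, E.; Boix-Adserà, E.; and Misiakiewicz, T. 2023. SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics. In *Conference on Learning Theory*.

Antos, D., and Pfeffer, A. 2008. Identifying reasoning patterns in games. In *Uncertainty in Artificial Intelligence*.

Ben Arous, G.; Gheissari, R.; and Jagannath, A. 2021. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *Journal of Machine Learning Research* 22.

Cen, S.; Cheng, C.; Chen, Y.; Wei, Y.; and Chi, Y. 2022. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research* 70.

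Darwiche, A. 2009. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press.

Eccles, T.; Bachrach, Y.; Lever, G.; Lazaridou, A.; and Graepel, T. 2019. Biases for emergent communication in multi-agent reinforcement learning. In *Neural Information Processing Systems*.

Everitt, T.; Carey, R.; Langlois, E.; Ortega, P.; and Legg, S. 2021. Agent incentives: A causal perspective. In *AAAI Conference on Artificial Intelligence*.

Hu, Y.; Skyrms, B.; and Tarrès, P. 2011. Reinforcement learning in signaling game. arXiv:1103.5818.

Kakade, S. 2001. A natural policy gradient. In *Neural Information Processing Systems*.

Koller, D., and Milch, B. 2003. Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior* 45:181–221.

Lee, S., and Bareinboim, E. 2020. Characterizing optimal mixed policies: Where to intervene and what to observe. In *Neural Information Processing Systems*.

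Milch, B., and Koller, D. 2008. Ignorable information in multi-agent scenarios. Technical Report MIT-CSAIL-TR-2008-029.

Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Pfeffer, A., and Gal, Y. 2007. On the reasoning patterns of agents in games. In *AAAI Conference on Artificial Intelligence*.

Sahitaj, R.; Tsikiridis, A.; and Bichler, M. 2026. On the convergence of first-order methods in signaling games. arXiv:2611.10619.

Saxe, A.; McClelland, J.; and Ganguli, S. 2014. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. In *International Conference on Learning Representations*.

Skyrms, B. 2010. *Signals: Evolution, Learning, and Information*. Oxford University Press.

van Merwijk, C.; Carey, R.; and Everitt, T. 2022. A complete criterion for value of information in soluble influence diagrams. In *AAAI Conference on Artificial Intelligence*.
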